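\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{On State-Dependent Time-Changed Erlang Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an initially empty Erlang queue whose clock depends on its state. While $n$ phases are present, the time change is driven by an arbitrary strictly increasing subordinator with Laplace exponent $f_n$, normalized by $f_n(1)=1$. The mixed time-changed Erlang queue of Pote and Kataria is the case in which all $f_n$ equal one mixed stable exponent. We obtain the state probabilities as explicit series with non-negative terms, and we decide exactly when the governing system determines them on a bounded time interval. They are its only non-negative solution if and only if certain series formed from the drifts and small jumps of the subordinators diverge. They are its only solution above a prescribed lower bound, taken up to exponential factors, if and only if certain integrals of Carleman type diverge. Also, if the load is less than one and the $f_n$ are mixtures of stable exponents with orders in a compact subinterval of $(0,1)$, we find the long time form of the state probabilities in total variation. It shows that such a queue can grow without bound.
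\end{abstract}
\maketitle

\section{Introduction}
In the Erlang queue $M/E_k/1$, customers arrive at the epochs of a Poisson process of rate $\lambda>0$, and one server takes each of them through $k$ independent exponential phases of rate $k\mu>0$. It is among the few queues with non-exponential service whose transient law can be written down.

This law goes back to Luchak (1956) and Griffiths {\it et al.} (2006). Memory was brought into the $M/M/1$ queue by Cahoy {\it et al.} (2015), and into the Erlang queue by Ascione {\it et al.} (2020), through an inverse stable subordinator. Pote and Kataria (2025a) used an inverse mixed stable subordinator. Multiple arrivals are treated in Pote and Kataria (2025b) and, for tempered stable and other clocks, in Dhillon and Kataria (2025).

If $m\geq1$ customers are present and the one in service has $s$ phases left, then the system holds $k(m-1)+s$ phases. This number determines $(m,s)$, so we work with the phase count $\{\cL(t)\}_{t\geq0}$, where $\cL(0)=0$. It is a Markov chain on $\mathbb{N}_0$ that moves from $n$ to $n+k$ at rate $\lambda$, and from $n\geq1$ to $n-1$ at rate $k\mu$. We write
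\begin{equation*}
\Lambda=\lambda+k\mu,\qquad q_0=\lambda,\qquad q_n=\Lambda,\ n\geq1,
\end{equation*}
and every term with a negative index is zero. In this notation, Theorem 3.1 of Pote and Kataria (2025a) says that the state probabilities of their queue are a solution of
\begin{equation}\label{PK}
\Big(c_1\frac{\dd^{\alpha_1}}{\dd t^{\alpha_1}}+c_2\frac{\dd^{\alpha_2}}{\dd t^{\alpha_2}}\Big)u_n=-q_nu_n+k\mu u_{n+1}+\lambda u_{n-k},\qquad u_n(0)=\delta_{n,0},\ n\geq0.
\end{equation}
Here, $0<\alpha_2<\alpha_1<1$, $c_1,c_2\geq0$, $c_1+c_2=1$, and the derivatives are of Caputo type. Their Theorems 3.2 and 3.3 give series for these probabilities.

These results leave two matters open. The first is that the memory must be the same whether the server is idle or congested. State-dependent orders were studied for counting processes by Garra {\it et al.} (2015). Ricciuti and Toaldo (2017) gave the time change and the forward equation for general chains with state-dependent memory, and Yamato (2026) obtained occupation time limits for excursion-dependent clocks. The tendency of such processes to gather where the order is small is described by Fedotov and Han (2019) and Fedotov {\it et al.} (2021).

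The second is whether the system determines the state probabilities. For one stable clock, Ascione {\it et al.} (2020, Corollary 3.2) proved uniqueness among solutions with values in $\ell^2$. Ascione (2021) treats equations in Banach spaces with a general kernel. For the heat equation, the definitive statements are those of Widder (1944) on non-negative solutions and of T\"acklind (1936) on growth classes. Growth classes for the heat equation on graphs, without memory, are studied in Huang (2012) and Huang {\it et al.} (2020).

In this paper, each state $n$ has its own strictly increasing subordinator, whose Laplace exponent $f_n$ is subject only to $f_n(1)=1$. The clock is then in general dependent on the queue, so the state probabilities cannot be found by averaging the classical ones over the law of the clock.

Section \ref{sec2} contains the required facts on subordinators. In Section \ref{sec3}, we first record the governing system, which is an instance of the forward equation of Ricciuti and Toaldo (2017), and solve it explicitly (Theorem \ref{thmseries}). For $\lambda<\mu$ and stable mixtures with orders in a compact subinterval of $(0,1)$, we then obtain the long time form of the solution (Theorem \ref{thmlong}). Our principal results, Theorems \ref{thmpos} and \ref{thmgrowth}, hold for all loads and all sequences $(f_n)$ as above. They give necessary and sufficient conditions for uniqueness on $[0,T]$ among non-negative solutions and in growth classes. For \eqref{PK} with $c_1>0$, they show that the state probabilities are the only solution with
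\begin{equation*}
u_n(t)\geq-\big(Cn\log(n+2)\big)^{\alpha_1n},\qquad n\geq1,\ 0\leq t\leq T,
\end{equation*}
for some $C$. This fails, even under a two-sided bound, when the logarithm is raised to any power greater than one. For $f_n(z)=z^{\alpha_n}$, the non-negative solution is unique if and only if $\sum_n\alpha_n=\infty$.

\section{Preliminaries}\label{sec2}
Measures are defined on $[0,\infty)$, are finite on bounded sets, and are non-negative unless called signed. We write $\tilde\nu$ for the Laplace transform, $\|\nu\|$ for the total variation, $\delta_x$ for the unit mass at $x$, and $\nu*u(t)=\int_{[0,t]}u(t-x)\nu(\dd x)$. If $u$ is continuous and $\nu$ has no atoms, then $\nu*u$ is continuous. We will often use the bound
\begin{equation}\label{cheb}
\nu[0,T]\leq e^{zT}\tilde\nu(z),\qquad z>0.
\end{equation}

\subsection{Subordinators}
A subordinator $\{D(y)\}_{y\geq0}$ satisfies $\EE e^{-zD(y)}=e^{-yf(z)}$, where (see Bertoin (1996), Chapter III)
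\begin{equation*}
f(z)=bz+\int_{(0,\infty)}(1-e^{-zx})\Pi(\dd x).
\end{equation*}
Here, $b\geq0$ is the drift and $\Pi$ is the L\'evy measure, which may be infinite near $0$. The paths are strictly increasing exactly when $f$ is unbounded. We call $f$ {\it admissible} if it is unbounded and $f(1)=1$. The last condition corresponds to $c_1+c_2=1$ in \eqref{PK}. By concavity,
\begin{equation}\label{concave}
f(xz)\leq xf(z),\qquad x\geq1,\ z>0.
\end{equation}
For admissible $f$ and $q\geq0$, the measure $V^q(\dd x)=\int_0^\infty e^{-qy}\Pr(D(y)\in\dd x)\,\dd y$ has transform $1/(q+f)$. It has no atoms, because $D$ takes each value at most once. We set
\begin{equation*}
U=V^0,\qquad w=b\delta_0+\Pi(x,\infty)\,\dd x,\qquad \kappa=b\delta_0+x\,\Pi(\dd x).
\end{equation*}
Their transforms are $1/f(z)$, $f(z)/z$ and $f'(z)$, respectively. By \eqref{cheb}, both $U[0,T]$ and $w[0,T]$ are at most $e^T$.

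\begin{lemma}\label{lemsub}
Let $f$ be admissible and $q,\eps,y>0$.

(a) $V^q[0,\eps]$ is bounded below by a positive number that depends only on $q$ and $\eps$.

(b) $f(z)\leq z\kappa[0,\eps]+1/(1-e^{-\eps})$ for all $z>0$.

(c) $yf(z)/(y+z)$ is the transform of a signed measure of total variation at most $2f(y)$.
\end{lemma}
\begin{proof}
As $qV^q$ is a probability measure and $f(z)\leq z$ for $z\geq1$, we have $q/(q+z)\leq qV^q[0,\eps]+e^{-z\eps}$ for such $z$. A large $z$ gives (a). Part (b) follows from $1-e^{-zx}\leq zx$ and $(1-e^{-\eps})\Pi(\eps,\infty)\leq f(1)$. For (c), let $\mathcal{E}$ be the exponential law of rate $y$. The required measure is
$by(\delta_0-\mathcal{E})+\int(\mathcal{E}-\delta_x*\mathcal{E})\Pi(\dd x)$,
and $\|\mathcal{E}-\delta_x*\mathcal{E}\|=2(1-e^{-yx})$.
\end{proof}

\subsection{Generalized fractional derivative}
The derivative associated with $f$ is (see Kochubei (2011), Toaldo (2015))
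\begin{equation*}
\mathcal{D}_fu(t)=\frac{\dd}{\dd t}\,w*(u-u(0))(t).
\end{equation*}
For $f(z)=c_1z^{\alpha_1}+c_2z^{\alpha_2}$ and absolutely continuous $u$, it is the operator in \eqref{PK}. Since $w*U$ is the Lebesgue measure, for continuous $u$ and $h$ we have
\begin{equation}\label{equiv}
\mathcal{D}_fu=h\quad\text{if and only if}\quad u=u(0)+U*h.
\end{equation}
For the same reason, $h\mapsto U*h$ is injective on continuous functions.

\section{State-Dependent Time-Changed Erlang Queue}\label{sec3}
Let $\mathbf{f}=(f_n)_{n\geq0}$ be any sequence of admissible functions. Let $D_n$, $n\geq0$, be subordinators with these exponents, independent of each other and of $\cL$. The objects $b_n,\Pi_n,U_n,w_n,\kappa_n$ are those of $f_n$, and $V_n$ is the measure with transform
\begin{equation*}
x_n=x_n(z)=\frac{1}{q_n+f_n(z)}.
\end{equation*}
Let $\ell_n(y)$ be the time that $\cL$ spends at $n$ during $[0,y]$. Put
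\begin{equation*}
D(y)=\sum_{n\geq0}D_n(\ell_n(y)),\qquad Y(t)=\inf\{y\geq0:D(y)>t\}.
\end{equation*}
The process $D$ is strictly increasing, and it tends to infinity because $\EE e^{-D(y)}=e^{-y}$. The {\it state-dependent time-changed Erlang queue} is $\cL^{\mathbf{f}}(t)=\cL(Y(t))$. Its state probabilities are $p_n(t)=\Pr(\cL^{\mathbf{f}}(t)=n)$, and we write $p=(p_n)_{n\geq0}$.

\begin{remark}
If all $f_n$ equal $f$ then, given $\cL$, the process $D$ is a subordinator with exponent $f$. So, it is independent of $\cL$. For $f(z)=c_1z^{\alpha_1}+c_2z^{\alpha_2}$, we recover the queue of Pote and Kataria (2025a).
\end{remark}

\begin{theorem}\label{thmsystem}
The state probabilities are continuous, and $u=p$ satisfies
\begin{equation}\label{system}
u_n=\delta_{n,0}-q_n\,U_n*u_n+k\mu\,U_{n+1}*u_{n+1}+\lambda\,U_{n-k}*u_{n-k},\qquad n\geq0.
\end{equation}
\end{theorem}
\begin{proof}
Let $\tau_0=0$ and let $\tau_1<\tau_2<\cdots$ be the jump times of $\cL$. Almost surely, $D$ is continuous at each $\tau_i$. Hence, $\cL^{\mathbf{f}}(t)=\cL(\tau_i)$ for $D(\tau_i)\leq t<D(\tau_{i+1})$. Given the jump chain, these sojourn times are independent, and a sojourn at $n$ has law $q_nV_n$.

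Let $E_n(\dd x)=\sum_{i\geq0}\Pr(\cL(\tau_i)=n,\,D(\tau_i)\in\dd x)$. Its transform is finite for $z>0$, as $q_jx_j\leq\Lambda/(\Lambda+\min(1,z))$ for all $j$. Put $R_n=E_n*V_n$ and $\bar H_n(t)=1-q_nV_n[0,t]$. Then
\begin{equation}\label{entr}
p_n(t)=E_n*\bar H_n(t)=E_n[0,t]-q_nR_n[0,t].
\end{equation}
By conditioning on the state from which $n$ is entered, we get
\begin{equation*}
E_n=\delta_{n,0}\delta_0+k\mu R_{n+1}+\lambda R_{n-k}.
\end{equation*}
The $R_j$ have no atoms, so $p_n$ is continuous. With $r_n=\tilde R_n$, it follows from \eqref{entr} that
\begin{equation}\label{pr}
z\tilde p_n(z)=f_n(z)r_n(z).
\end{equation}
Thus, $R_n[0,t]=U_n*p_n(t)$, and substitution in \eqref{entr} gives \eqref{system}.
\end{proof}

\begin{remark}
System \eqref{system} is the integrated form of Eq. (1.9) of Ricciuti and Toaldo (2017) for the Erlang generator. If all $f_n$ equal $f$ then, by \eqref{equiv}, it reads $\mathcal{D}_fu_n=-q_nu_n+k\mu u_{n+1}+\lambda u_{n-k}$ with $u_n(0)=\delta_{n,0}$. In particular, it contains \eqref{PK}.
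\end{remark}

The explicit solution needs some notation. For $J\geq0$, let $\phi_j^{J}=k\mu x_j$ for $j>J$, and
\begin{equation}\label{bcf}
\phi_j^{J}=\frac{k\mu x_j}{1-\lambda x_j\phi^{J}_{j+1}\cdots\phi^{J}_{j+k}},\qquad 0\leq j\leq J.
\end{equation}
Let $\mathcal{A}_n$ be the finite set of integer sequences $\mathbf{a}=(a_0,\dots,a_l)$, $l\geq0$, such that $a_0=0$, $a_l=n$ and $1\leq a_i-a_{i-1}\leq k$. For $\mathbf{a}\in\mathcal{A}_n$, put
\begin{equation*}
h_j=\delta_{j,0}+\#\{1\leq i\leq l:\ a_i\leq j\leq a_{i-1}+k\}.
\end{equation*}
Note that $h_n\geq1$. The next two proofs use the correspondence between lattice paths and continued fractions due to Flajolet (1980), in the branched form studied by P\'etr\'eolle {\it et al.} (2023).

\begin{proposition}\label{proplt}
For $z>0$, the numbers $\phi_j^J$ increase to finite limits $\phi_j$ as $J\to\infty$, and
\begin{equation*}
\tilde p_n(z)=\frac{f_n(z)}{k\mu z}\sum_{\mathbf{a}\in\mathcal{A}_n}\Big(\frac{\lambda}{k\mu}\Big)^{l}\prod_{j\geq0}\phi_j^{h_j},\qquad n\geq0.
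\end{equation*}
\end{proposition}
\begin{proof}
Give weight $\lambda x_j$ to an upward step from $j$ and weight $k\mu x_j$ to a downward step from $j\geq1$. The weight of a path is the product over its steps. Then, $r_n$ is $x_n$ times the total weight of the paths from $0$ to $n$.

For the moment, forbid upward steps from states above $J$. We claim that $\phi_j^J$ is $k\mu x_j$ times the total weight of the paths from $j$ to $j$ that never go below $j$. For $j\geq1$, this product is the weight of the first passage paths from $j$ to $j-1$. It is at most $1$, since each step weighs no more than its probability. The claim is clear for $j>J$. For $j\leq J$, a path from $j$ to $j$ of this kind is a string of excursions, each made of an upward step and $k$ first passages. So, the claim follows from \eqref{bcf} by downward induction, as $\lambda x_j<1$. Letting $J\to\infty$ removes the restriction and gives the limits $\phi_j$.

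Thus, $r_0=\phi_0/(k\mu)$. For $n\geq1$, cut a path at its last visit to a state $i<n$. It then jumps to $i+k\geq n$, descends to $n$, and never goes below $n$ again. Hence,
\begin{equation*}
r_n=\frac{\lambda}{k\mu}\sum_{i=\max(0,n-k)}^{n-1}r_i\,\phi_n\phi_{n+1}\cdots\phi_{i+k}.
\end{equation*}
Iterate this relation and use \eqref{pr}.
\end{proof}

\begin{theorem}\label{thmseries}
For $n\geq0$ and $t\geq0$,
\begin{equation}\label{series}
p_n(t)=\frac{1}{k\mu}\sum_{\mathbf{a}\in\mathcal{A}_n}\Big(\frac{\lambda}{k\mu}\Big)^{l}\sum_{\mathbf{m}}\Bigg(\prod_{j\geq0}\binom{d_j+m_j-1}{m_j}\lambda^{m_j}(k\mu)^{d_j}\Bigg)\,V_{\mathbf{a},\mathbf{m}}*\bar H_n(t).
\end{equation}
Here, $\mathbf{m}=(m_j)_{j\geq0}$ runs over the finitely supported sequences in $\mathbb{N}_0$, $d_j=h_j+m_{j-1}+\dots+m_{j-k}$, $\binom{m-1}{m}=\delta_{m,0}$ and $\bar H_n(t)=1-q_nV_n[0,t]$. The measure $V_{\mathbf{a},\mathbf{m}}$ is the finite convolution in which $V_j$ occurs $d_j+m_j-\delta_{j,n}$ times.
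\end{theorem}
\begin{proof}
For $j\leq J$ and $d\in\mathbb{N}_0$, the negative binomial series gives
\begin{equation*}
(\phi_j^J)^d=(k\mu x_j)^d\sum_{m\geq0}\binom{d+m-1}{m}\big(\lambda x_j\phi^J_{j+1}\cdots\phi^J_{j+k}\big)^m.
\end{equation*}
Apply this to $\prod_j(\phi_j^J)^{h_j}$ for $j=0,1,\dots,J$ in turn. When $j$ is reached, the exponent of $\phi_j^J$ has become $d_j$. By monotone convergence as $J\to\infty$,
\begin{equation*}
\prod_{j\geq0}\phi_j^{h_j}=\sum_{\mathbf{m}}\prod_{j\geq0}\binom{d_j+m_j-1}{m_j}\lambda^{m_j}(k\mu)^{d_j}x_j^{d_j+m_j}.
\end{equation*}
With Proposition \ref{proplt}, this expresses $\tilde E_n=r_n/x_n$ as a combination of the transforms of the $V_{\mathbf{a},\mathbf{m}}$ with non-negative coefficients. So, $E_n$ is the same combination of these measures. Now \eqref{series} follows from \eqref{entr}.
\end{proof}

\begin{remark}
Let $f_j(z)=c_1z^{\alpha_1}+c_2z^{\alpha_2}$ with $c_1>0$, where all four parameters may depend on $j$. Then, $V_j$ has the density (see Beghin (2012), Eq. (2.38))
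\begin{equation*}
\frac{t^{\alpha_1-1}}{c_1}\sum_{i\geq0}\Big(-\frac{c_2}{c_1}t^{\alpha_1-\alpha_2}\Big)^iE^{i+1}_{\alpha_1,\alpha_1+(\alpha_1-\alpha_2)i}\Big(-\frac{q_j}{c_1}t^{\alpha_1}\Big),
\end{equation*}
in terms of the three-parameter Mittag-Leffler function. If the parameters do not depend on $j$, then \eqref{series} gives the probabilities computed in Theorems 3.2 and 3.3 of Pote and Kataria (2025a).
\end{remark}

\subsection{Long time behaviour}
Let $\lambda<\mu$, and let $(p_n^*)_{n\geq0}$ be the stationary distribution of $\cL$. Put $\bar f=\sum_np_n^*f_n$. The next result makes precise, for the Erlang queue and in total variation, the aggregation effect of Fedotov and Han (2019) and Fedotov {\it et al.} (2021).

\begin{theorem}\label{thmlong}
Let $\lambda<\mu$ and $f_n(z)=\int z^\alpha\rho_n(\dd\alpha)$, where the $\rho_n$ are probability measures on one interval $[\underline\alpha,\overline\alpha]\subset(0,1)$. Then
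\begin{equation*}
\lim_{t\to\infty}\sum_{n\geq0}\Big|p_n(t)-\frac{p_n^*f_n(1/t)}{\bar f(1/t)}\Big|=0.
\end{equation*}
\end{theorem}
\begin{proof}
Let $A_z(y)=\int_0^yf_{\cL(s)}(z)\,\dd s$. On splitting the following integral at the jump times of $\cL$, we get the path sum in the proof of Proposition \ref{proplt}. So,
\begin{equation*}
r_n(z)=\EE\int_0^\infty e^{-A_z(y)}\mathbf{1}\{\cL(y)=n\}\,\dd y,\qquad z>0.
\end{equation*}
Choose $\vartheta\in(\pi/2,\pi)$ with $\overline\alpha\vartheta<\pi/2$, and put $c=\cos(\overline\alpha\vartheta)$. In the sector $|\arg z|<\vartheta$, we have $|f_n(z)|\leq f_n(|z|)$ and
\begin{equation*}
\operatorname{Re}f_n(z)\geq cf_n(|z|)\geq c\min(|z|^{\underline\alpha},|z|^{\overline\alpha}).
\end{equation*}
Thus, $r_n$ extends analytically to this sector, and there
\begin{equation}\label{l1bound}
\sum_n|f_n(z)r_n(z)|\leq\frac1c\,\EE\int_0^\infty\operatorname{Re}f_{\cL(y)}(z)\,e^{-\operatorname{Re}A_z(y)}\dd y=\frac1c.
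\end{equation}
If a Laplace transform $\tilde g$ is analytic, with $z\tilde g(z)$ bounded, in a sector of half-angle greater than $\pi/2$, then it can be inverted along a Hankel contour in that sector (see Arendt {\it et al.} (2011), Theorem 2.6.1 and its proof). By \eqref{pr} and the continuity of $p_n$,
\begin{equation*}
p_n(t)=\frac{1}{2\pi\mathrm{i}}\int_\Gamma e^\zeta\,(f_nr_n)(\zeta/t)\,\frac{\dd\zeta}{\zeta},\qquad t>0.
\end{equation*}
Here, $\Gamma$ consists of the rays $\arg\zeta=\pm\vartheta'$, $|\zeta|\geq1$, where $\pi/2<\vartheta'<\vartheta$, joined by the arc of the unit circle through $1$. Also, $\int_\Gamma e^\zeta\zeta^{-1}\dd\zeta=2\pi\mathrm{i}$. By \eqref{l1bound} and dominated convergence, it is enough to prove that, for each fixed $\zeta\in\Gamma$,
\begin{equation}\label{goal}
\sum_n\Big|(f_nr_n)(\zeta/t)-\frac{p_n^*f_n(1/t)}{\bar f(1/t)}\Big|\to0.
\end{equation}

Let $\tau$ be the end of the first busy period of $\cL$, and let
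\begin{equation*}
N_n(z)=f_n(z)\,\EE\int_0^\tau e^{-A_z(y)}\mathbf{1}\{\cL(y)=n\}\,\dd y.
\end{equation*}
Then, $\sum_jN_j=1-\EE e^{-A_z(\tau)}$, and regeneration at $\tau$ gives $f_nr_n=N_n/\sum_jN_j$. Also, $\EE\ell_n(\tau)=p_n^*\EE\tau$. During a busy period, $\cL$ is a compound Poisson process with bounded jumps and negative drift. So, $\tau$ has an exponentially small tail by the Chernoff bound.

For $|z|\leq1$ in the sector, we have $|f_n(z)|\leq1$ and $|1-e^{-A_z(y)}|\leq\min(2,y|z|^{\underline\alpha})$. On splitting according to whether $\tau\leq|z|^{-\underline\alpha/2}$, we get
\begin{equation*}
\sum_n\big|N_n(z)-p_n^*f_n(z)\EE\tau\big|\leq|z|^{\underline\alpha/2}\bar f(|z|)\,\EE\tau+2\,\EE\big(\tau;\,\tau>|z|^{-\underline\alpha/2}\big).
\end{equation*}
This is $o(\bar f(|z|))$ as $z\to0$, because $\bar f(|z|)\geq|z|^{\overline\alpha}$. For $z=\zeta/t$, it is $o(\bar f(1/t))$ by \eqref{concave}.

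Let $\bar\rho=\sum_np_n^*\rho_n$, and let $\alpha_*$ be the least point of its support. The probability measures $t^{-\alpha}\bar\rho(\dd\alpha)/\bar f(1/t)$ converge weakly to $\delta_{\alpha_*}$. Hence,
\begin{equation*}
\sum_np_n^*\big|f_n(\zeta/t)-\zeta^{\alpha_*}f_n(1/t)\big|\leq\int|\zeta^\alpha-\zeta^{\alpha_*}|\,t^{-\alpha}\bar\rho(\dd\alpha)=o(\bar f(1/t)).
\end{equation*}
So, the $\ell^1$ distance between the sequences $N_n(\zeta/t)/(\zeta^{\alpha_*}\bar f(1/t)\EE\tau)$ and $p_n^*f_n(1/t)/\bar f(1/t)$ tends to zero. The sum of the first sequence therefore tends to $1$. Dividing it by its sum gives \eqref{goal}.
\end{proof}

\begin{remark}
For the queue of Pote and Kataria (2025a) with $\lambda<\mu$, Theorem \ref{thmlong} gives convergence to $p^*$. Now let $\lambda<\mu$ and $f_n(z)=z^{\alpha_n}$ with $\alpha_n\in[\underline\alpha,\overline\alpha]$. The approximating law is proportional to $p_n^*t^{-\alpha_n}$. If $\inf_n\alpha_n$ is attained, then $p(t)$ converges to $p^*$ conditioned on the minimizing states. If it is not attained, then $\cL^{\mathbf{f}}(t)\to\infty$ in probability.

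For example, let $\alpha_n=\alpha+\beta/(n+1)$ with $\alpha,\beta>0$ and $\alpha+\beta<1$. Let $\eta>0$ solve $\lambda(e^\eta+\dots+e^{k\eta})=k\mu$. For $n\geq k$, the balance equation $k\mu p_n^*=\lambda(p^*_{n-1}+\dots+p^*_{n-k})$ makes $e^{\eta n}p_n^*$ a weighted average of its $k$ predecessors. So, this sequence lies between two positive constants. Up to a common factor, the weight at $n+1=x\sqrt{\log t}$ is therefore comparable to $\exp(-(\eta x+\beta/x)\sqrt{\log t})$. It follows that $\cL^{\mathbf{f}}(t)/\sqrt{\log t}\to\sqrt{\beta/\eta}$ in probability.
\end{remark}

\subsection{Solutions of the governing system}
From here on, $\lambda$, $\mu$ and the admissible sequence $\mathbf{f}$ are arbitrary, and $0<T<\infty$ is fixed. A {\it solution} is a sequence of real continuous functions on $[0,T]$ that satisfies \eqref{system}. No condition is imposed as $n\to\infty$.

Define $P_n=P_n(z)$, $z\geq0$, by
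\begin{equation}\label{Prec}
P_0=1,\qquad k\mu P_{n+1}=(q_n+f_n)P_n-\lambda P_{n-k}.
\end{equation}
Define measures $\nu_n$ recursively by
\begin{equation}\label{nudef}
\nu_n=k\mu\sum_{i\geq0}(\lambda\sigma_n*V_n)^{*i}*V_n,
\end{equation}
where $\sigma_n=\nu_{n-k}*\dots*\nu_{n-1}$ for $n\geq k$, and $\sigma_n=0$ for $n<k$. Put $K_{m,n}=\nu_m*\dots*\nu_{n-1}$ for $m<n$, and $K_{n,n}=\delta_0$.

\begin{lemma}\label{lemP}
(a) We have $P_n>0$, $f_n\leq k\mu P_{n+1}/P_n$ and $P_n(1)\to\infty$.

(b) We have $P_n'(1)/P_n(1)\leq\sum_{j<n}f_j'(1)$.

(c) The measure $\nu_n$ is finite and has no atoms. Moreover, $\nu_n\geq k\mu V_n$, $\lambda\|\sigma_n\|\leq k\mu$, $\|\lambda\sigma_n*V_n\|<1$ and
\begin{equation}\label{nult}
\tilde\nu_n=\frac{k\mu}{q_n+f_n-\lambda\tilde\sigma_n}=\frac{P_n}{P_{n+1}}.
\end{equation}
The same holds if each $f_n$ is only a non-negative constant plus the exponent of a strictly increasing subordinator, with $f_n(1)\geq1$.
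\end{lemma}
\begin{proof}
On adding the recursions \eqref{Prec} with indices $0,\dots,n$, we get
\begin{equation}\label{Psum}
k\mu P_{n+1}=\lambda\sum_{j=n-k+1}^nP_j+\sum_{j=0}^nf_jP_j.
\end{equation}
By induction, $P_n>0$. The rest of (a) follows from \eqref{Psum} and $f_j(1)\geq1$.

The same induction shows that $P_n$ is a polynomial in $f_0,\dots,f_{n-1}$ with non-negative coefficients, of degree at most one in each variable. So, $f_j\,\partial P_n/\partial f_j\leq P_n$, and the chain rule gives (b).

Assume (c) for all indices less than $n$. Then, $\tilde\sigma_n=P_{n-k}/P_n$, and \eqref{Psum} at $z=0$ gives $\lambda\|\sigma_n\|\leq k\mu$. If $\sigma_n\neq0$, then $n\geq1$ and $\|V_n\|\leq1/\Lambda$. So, $\|\lambda\sigma_n*V_n\|\leq k\mu/\Lambda<1$, and \eqref{nudef} converges in total variation. Its transform is \eqref{nult}, by \eqref{Prec}.
\end{proof}

\begin{lemma}\label{lemG}
(a) Let $u$ be a solution and $G_n=U_n*(u_n-p_n)$. Then
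\begin{equation}\label{chain}
G_m=K_{m,n}*G_n\ \text{ on }[0,T],\qquad m\leq n.
\end{equation}
If all $G_n$ vanish, then $u=p$.

(b) Let $\eps>0$, and let $\gamma_n$ be signed measures with $\gamma_n=\nu_n*\gamma_{n+1}$ on $[0,\eps]$. Suppose that $\gamma_0\geq0$ and $\gamma_0[0,x]>0$ for all $x>0$. Then, there is a solution $u\neq p$ such that each $u_n-p_n$ is infinitely differentiable and $|u_n-p_n|\leq|\gamma_n|[0,\eps]$. If all $\gamma_n$ are non-negative, then $u_n\geq p_n$.
\end{lemma}
\begin{proof}
The sequence $u=p+v$, with continuous $v_n$, is a solution exactly when the functions $G_n=U_n*v_n$ satisfy
\begin{equation}\label{hom}
v_n=-q_nG_n+k\mu G_{n+1}+\lambda G_{n-k}.
\end{equation}

(a) The last assertion is immediate from \eqref{hom}. Convolve \eqref{hom} with $V_n$ and use $V_n+q_nV_n*U_n=U_n$. This gives $G_n=V_n*(k\mu G_{n+1}+\lambda G_{n-k})$. Suppose that $G_j=\nu_j*G_{j+1}$ for all $j<n$. Then, $G_{n-k}=\sigma_n*G_n$, and so
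\begin{equation*}
G_n=k\mu V_n*G_{n+1}+\lambda\sigma_n*V_n*G_n.
\end{equation*}
As $\|\lambda\sigma_n*V_n\|<1$, iteration yields $G_n=\nu_n*G_{n+1}$. This proves \eqref{chain}.

(b) Choose $t_0\in(0,T)$ with $T-t_0\leq\eps$. Let $\varphi$ be a smooth function that vanishes on $[0,t_0]$ and takes values in $(0,e^{-T}]$ on $(t_0,T]$. Put $v_n=w_n*\gamma_n*\varphi$. These functions are smooth. They have the stated bound and sign, as $w_n[0,T]\leq e^T$.

With $\Phi(t)=\int_0^t\varphi$, we have $G_n=U_n*v_n=\gamma_n*\Phi$. In particular, $G_0(T)>0$, and so $v\neq0$. Only the restriction of a measure to $[0,\eps]$ affects its convolution with $\Phi$ on $[0,T]$. Hence, $G_n=\nu_n*G_{n+1}$. The right side of \eqref{hom} is therefore
\begin{equation*}
\hat v_n=(k\mu\delta_0+\lambda\sigma_n*\nu_n-q_n\nu_n)*G_{n+1}.
\end{equation*}
By \eqref{nult}, the measure in brackets has transform $f_n\tilde\nu_n$. So, $U_n*\hat v_n=\nu_n*G_{n+1}=U_n*v_n$. By injectivity, $\hat v_n=v_n$, which is \eqref{hom}.
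\end{proof}

In both applications of Lemma \ref{lemG}(b), we use the following fact. Let $X_j\geq0$ be independent, with $\sum_j\EE X_j<\infty$ and $\Pr(X_j\leq x)>0$ for all $x>0$. Then
\begin{equation}\label{small}
\Pr\Big(\sum_jX_j\leq x\Big)>0,\qquad x>0.
\end{equation}
Indeed, a remote tail of the series is at most $x/2$ with positive probability, and so is the sum of the finitely many remaining terms.

\subsection{Non-negative solutions}
Recall that $\kappa_n[0,\eps]=b_n+\int_{(0,\eps]}x\,\Pi_n(\dd x)$. The decisive condition is
\begin{equation}\label{W}
\sum_{n\geq0}\kappa_n[0,\eps]=\infty\quad\text{for every }\eps>0.
\end{equation}
The next proof rests on the size-biasing identity for infinitely divisible laws (see Steutel and van Harn (2004), Chapter III), which we derive directly.

\begin{lemma}\label{lemW}
Assume \eqref{W}. If non-negative continuous functions $G_n$ satisfy \eqref{chain}, then they all vanish.
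\end{lemma}
\begin{proof}
On differentiating \eqref{nult}, we obtain
\begin{equation*}
-\frac{\tilde\nu_j'}{\tilde\nu_j}=\frac{\tilde\nu_j}{k\mu}\,(f_j'-\lambda\tilde\sigma_j').
\end{equation*}
The right side is the transform of the measure $\theta_j=(k\mu)^{-1}\nu_j*(\kappa_j+\lambda x\sigma_j(\dd x))$, and $\theta_j\geq V_j*\kappa_j$. Fix $m$ and $0<\eps<T/2$. Put $\Theta_n=\theta_m+\dots+\theta_{n-1}$. By comparing transforms,
\begin{equation*}
x\,K_{m,n}(\dd x)=K_{m,n}*\Theta_n(\dd x).
\end{equation*}
Consequently,
\begin{equation*}
K_{m,n}[0,s]\,\Theta_n[0,2\eps]\leq T\,K_{m,n}[0,s+2\eps],\qquad 0\leq s\leq T-2\eps.
\end{equation*}
From \eqref{chain}, we have $\int_0^tG_m=\int_0^tK_{m,n}[0,t-s]\,G_n(s)\,\dd s$. As $G_n\geq0$, it follows that
\begin{equation*}
\Theta_n[0,2\eps]\int_0^{T-2\eps}G_m\leq T\int_0^TG_m.
\end{equation*}
But $\Theta_n[0,2\eps]\geq\sum_{j=m}^{n-1}V_j[0,\eps]\kappa_j[0,\eps]\to\infty$, by Lemma \ref{lemsub}(a) and \eqref{W}. So, $G_m=0$ on $[0,T-2\eps]$. Let $\eps\to0$.
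\end{proof}

\begin{theorem}\label{thmpos}
Let all $f_n$ be admissible and $0<T<\infty$. The state probabilities are the only non-negative solution of \eqref{system} on $[0,T]$ if and only if \eqref{W} holds.
\end{theorem}
\begin{proof}
Let $u$ be a non-negative solution. Then, $u_n-p_n\geq-1$, and so $G_n\geq-e^T$. By \eqref{chain}, \eqref{cheb} and Lemma \ref{lemP},
\begin{equation}\label{minimal}
G_m\geq-e^TK_{m,n}[0,T]\geq-e^{2T}\frac{P_m(1)}{P_n(1)}\to0\quad\text{as }n\to\infty.
\end{equation}
Under \eqref{W}, Lemmas \ref{lemW} and \ref{lemG}(a) give $u=p$.

Conversely, suppose that $\sum_n\kappa_n[0,\eps]<\infty$ for some $\eps>0$. Replace the jumps larger than $\eps$ by killing, that is, put
\begin{equation*}
f_n^\eps(z)=\Pi_n(\eps,\infty)+b_nz+\int_{(0,\eps]}(1-e^{-zx})\Pi_n(\dd x).
\end{equation*}
Then, $f_n^\eps(1)\geq1$ and $(f_n^\eps)'(1)\leq\kappa_n[0,\eps]$. Let $V_n^\eps$, $P_n^\eps$ and $\nu_n^\eps$ be built from these functions. A subordinator that has made a jump larger than $\eps$ has left $[0,\eps]$. So, $V_n^\eps=V_n$ on $[0,\eps]$, and by \eqref{nudef} also $\nu_n^\eps=\nu_n$ there.

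Let $X_j$ be independent random variables with laws $e^{-x}\nu_j^\eps(\dd x)/\tilde\nu_j^\eps(1)$. By Lemma \ref{lemP},
\begin{equation*}
\sum_{j<n}\EE X_j=\frac{(P_n^\eps)'(1)}{P_n^\eps(1)}\leq\sum_{j\geq0}\kappa_j[0,\eps]<\infty.
\end{equation*}
So, we can define the non-negative measures
\begin{equation*}
\gamma_n(\dd x)=P_n^\eps(1)\,e^x\Pr\Big(\sum_{j\geq n}X_j\in\dd x\Big).
\end{equation*}
By \eqref{nult}, they satisfy $\gamma_n=\nu_n^\eps*\gamma_{n+1}$. Hence, $\gamma_n=\nu_n*\gamma_{n+1}$ on $[0,\eps]$. As $\nu_j\geq k\mu V_j$, Lemma \ref{lemsub}(a) and \eqref{small} show that $\gamma_0[0,x]>0$ for all $x>0$. Lemma \ref{lemG}(b) now gives a non-negative solution other than $p$.
\end{proof}

\begin{remark}
If all $f_n$ are equal, then \eqref{W} holds, because $\kappa[0,\eps]>0$ for every admissible $f$. So, \eqref{PK} has exactly one non-negative solution. More generally, let $f_n(z)=\int z^\alpha\rho_n(\dd\alpha)$ with probability measures $\rho_n$ on $(0,1]$. Then
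\begin{equation*}
\kappa_n[0,\eps]=\int\frac{\alpha\,\eps^{1-\alpha}}{\Gamma(2-\alpha)}\,\rho_n(\dd\alpha),
\end{equation*}
and \eqref{W} says that the mean orders $\int\alpha\rho_n(\dd\alpha)$ have an infinite sum. Thus, for $f_n(z)=z^{\alpha_n}$, the non-negative solution is unique if $\alpha_n=(n+2)^{-1}$ and is not unique if $\alpha_n=(n+2)^{-2}$.

The additional solutions are never probability distributions. Indeed, the argument in \eqref{minimal}, applied to both $G_n$ and $-G_n$, shows that $p$ is always the only uniformly bounded solution.
\end{remark}

\subsection{Growth classes}
Let $(M_n)_{n\geq0}$ be any real sequence with $M_0=1$ and $M_n\geq1$. No monotonicity or convexity is assumed. Put $F_0=1$, $F_n=f_0f_1\cdots f_{n-1}$ and
\begin{equation*}
\cT_C(z)=\sup_{n\geq0}\frac{F_n(z)}{C^nM_n}\in[1,\infty],\qquad z\geq1,\ C\geq1.
\end{equation*}
This function of $z$ is non-decreasing and left-continuous, and $\cT_C(1)=1$.

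For $f_n(z)=z$, it is the function that occurs in the Denjoy--Carleman theorem (see Rudin (1987), Chapter 19). An extension of that theorem to fractional derivatives of one fixed order is due to Dzhrbashyan (1968). We do not use these results, but we borrow two classical ideas: the construction of counterexamples by infinite convolution, and the exponential weights of Bang (1953).

\begin{theorem}\label{thmgrowth}
Let all $f_n$ be admissible, $0<T<\infty$, $M_0=1$ and $M_n\geq1$. The following are equivalent.

(i) The only solution of \eqref{system} on $[0,T]$ with $u_n\geq-C^{n+1}M_n$, $n\geq0$, for some $C\geq1$, is $p$.

(ii) The only solution of \eqref{system} on $[0,T]$ with $|u_n|\leq C^{n+1}M_n$, $n\geq0$, for some $C\geq1$, is $p$.

(iii) For every $C\geq1$,
\begin{equation}\label{carleman}
\int_1^\infty\frac{\log\cT_C(z)}{z^2}\,\dd z=\infty.
\end{equation}
\end{theorem}
\begin{proof}
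Clearly, (i) implies (ii).

{\it (ii) implies (iii).} Suppose that the integral is finite for some $C$. Then, $\cT_C$ is finite. It is also unbounded, as $\cT_C\geq f_0/(CM_1)$. So, $y_n=\max\{z\geq1:\log\cT_C(z)\leq n\}$ is well defined and non-decreasing in $n\geq0$. We have
\begin{equation*}
\sum_{n\geq0}\frac1{y_n}=\int_1^\infty\#\{n:y_n<z\}\frac{\dd z}{z^2}\leq\int_1^\infty\frac{1+\log\cT_C(z)}{z^2}\,\dd z<\infty
\end{equation*}
and
\begin{equation*}
\prod_{j<n}f_j(y_j)\leq F_n(y_n)\leq(eC)^nM_n.
\end{equation*}
Let $\gamma_n$ be the signed measure with transform
\begin{equation*}
P_n(z)\prod_{j\geq0}\frac{y_j}{y_j+z}=\prod_{j<n}\Big(\frac{q_j+f_j(z)-\lambda\tilde\sigma_j(z)}{k\mu}\cdot\frac{y_j}{y_j+z}\Big)\prod_{j\geq n}\frac{y_j}{y_j+z}.
\end{equation*}
The last product is the transform of the law of a convergent sum of independent exponential variables. By Lemmas \ref{lemsub}(c) and \ref{lemP}(c), the factor with index $j<n$ is the transform of a signed measure of total variation at most
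\begin{equation*}
\frac{\Lambda+k\mu+2f_j(y_j)}{k\mu}\leq Bf_j(y_j),\qquad B=\frac{\Lambda+k\mu+2}{k\mu}.
\end{equation*}
So, $\gamma_n$ exists and $\|\gamma_n\|\leq(eBC)^nM_n$. By \eqref{nult}, $\gamma_n=\nu_n*\gamma_{n+1}$. The probability measure $\gamma_0$ charges every $[0,x]$, $x>0$, by \eqref{small}. Lemma \ref{lemG}(b) gives a solution $u\neq p$ with $|u_n|\leq1+(eBC)^nM_n$. Thus, (ii) fails.

{\it (iii) implies (i).} First, we check \eqref{W}. Fix $\eps>0$ and put $A=1/(1-e^{-\eps})$. By Lemma \ref{lemsub}(b), $f_j(z)\leq2A\max(1,z\kappa_j[0,\eps])$. Since $M_n\geq1$,
\begin{equation*}
\int_1^\infty\frac{\log\cT_{2A}(z)}{z^2}\,\dd z\leq\sum_j\int_0^\infty\frac{\log^+(z\kappa_j[0,\eps])}{z^2}\,\dd z=\sum_j\kappa_j[0,\eps].
\end{equation*}
So, (iii) implies \eqref{W}.

Let $u$ be a solution with $u_n\geq-C^{n+1}M_n$. Let $G_n$ be as in Lemma \ref{lemG}(a), and put $W_n=\max(-G_n,0)$. By Lemma \ref{lemW}, it suffices to show that all $W_n$ vanish. From \eqref{chain} and Lemma \ref{lemP}, for $m\leq n$ we have
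\begin{equation}\label{Wineq}
W_n\leq B_n:=2e^TC^{n+1}M_n,\qquad W_m\leq K_{m,n}*W_n,\qquad \tilde K_{m,n}\leq(k\mu)^{n-m}\frac{F_m}{F_n}.
\end{equation}
Put $C_1=C\max(1,k\mu)$. By \eqref{cheb}, $W_m$ is at most a constant, depending on $m$ and $z$ but not on $n$, times $C_1^nM_n/F_n(z)$. If $\cT_{C_1}(z)=\infty$ for some $z$, this already gives $W_m=0$. So, assume that $\cT_{C_1}$ is finite everywhere.

Put $C_2=eC_1$. For each $i\geq0$, the sequence $F_n(2^i)/(C_2^nM_n)$ tends to zero as $n\to\infty$. Let $n_i$ be the largest index at which it is maximal. As $F_n/F_m$ is non-decreasing for $m<n$, we have $\Delta_i:=n_{i+1}-n_i\geq0$. By \eqref{concave}, $\cT_{C_2}(2^i)\leq2^{n_i}\cT_{C_2}(2^{i-1})$, and so $\log\cT_{C_2}(2^i)\leq n_1+\dots+n_i$. Therefore,
\begin{equation*}
\int_1^\infty\frac{\log\cT_{C_2}(z)}{z^2}\,\dd z\leq\sum_{i\geq1}\frac{n_1+\dots+n_i}{2^i}=2\sum_{i\geq1}\frac{n_i}{2^i}=2n_0+2\sum_{i\geq0}\frac{\Delta_i}{2^i}.
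\end{equation*}
By (iii), the last series diverges. In particular, $n_i\to\infty$.

Put $Z_i=W_{n_i}/B_{n_i}$ and $\omega_i=(B_{n_{i+1}}/B_{n_i})K_{n_i,n_{i+1}}$. Then, $0\leq Z_i\leq1$ and $Z_i\leq\omega_i*Z_{i+1}$. From \eqref{Wineq} and the maximality of $n_{i+1}$,
\begin{equation}\label{omega}
\tilde\omega_i(2^{i+1})\leq C_1^{\Delta_i}\,\frac{M_{n_{i+1}}}{M_{n_i}}\cdot\frac{F_{n_i}(2^{i+1})}{F_{n_{i+1}}(2^{i+1})}\leq e^{-\Delta_i}.
\end{equation}

Fix $I\geq0$, and choose $N>I$ with $\sum_{i=I}^{N-1}\Delta_i2^{-i-1}\geq T$. Let $t_N=0$ and $t_i=t_{i+1}+\Delta_i2^{-i-1}$ for $0\leq i<N$. Let $\psi$ be the piecewise linear function on $[0,t_0]$ with $\psi(t_i)=-n_i$. Its slope on a non-degenerate interval $[t_{i+1},t_i]$ is $2^{i+1}$. We claim that
\begin{equation}\label{barrier}
Z_i(t)\leq e^{n_i+\psi(t)},\qquad 0\leq t\leq T,\ 0\leq i\leq N.
\end{equation}
For $t\geq t_i$, the right side is at least $1$ and there is nothing to prove. This covers $i=N$. Assume \eqref{barrier} for $i+1$, and let $t<t_i$. All slopes of $\psi$ on $[0,t]$ are at least $2^{i+1}$. So, $\psi(t-x)\leq\psi(t)-2^{i+1}x$ for $0\leq x\leq t$. By \eqref{omega},
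\begin{equation*}
Z_i(t)\leq\int_{[0,t]}e^{n_{i+1}+\psi(t-x)}\,\omega_i(\dd x)\leq e^{n_{i+1}+\psi(t)}\,\tilde\omega_i(2^{i+1})\leq e^{n_i+\psi(t)}.
\end{equation*}
This proves \eqref{barrier}.

Since $T\leq t_I$, we obtain $Z_i\leq e^{n_i-n_I}$ on $[0,T]$ for $i\leq I$. Letting $I\to\infty$ gives $W_{n_i}=0$ for every $i$. By \eqref{Wineq}, all $W_m$ vanish, and the proof is complete.
\end{proof}

\begin{corollary}\label{cor}
Let all $f_n$ equal one admissible $f$. Let $M_0=1$, and let the ratios $s_n=M_{n+1}/M_n\geq1$ be non-decreasing. Then, (i) and (ii) of Theorem \ref{thmgrowth} hold if and only if
\begin{equation*}
\sum_{n\geq0}\frac{1}{f^{-1}(Cs_n)}=\infty\quad\text{for every }C\geq1.
\end{equation*}
For system \eqref{PK} with $c_1>0$, they hold if and only if $\sum_n(M_n/M_{n+1})^{1/\alpha_1}=\infty$.
\end{corollary}
\begin{proof}
Here, $\log\cT_C(z)=\sum_n\log^+(f(z)/(Cs_n))$. The $n$th term is at least $1$ for $z\geq f^{-1}(eCs_n)$. By \eqref{concave}, it is at most $\log^+(z/f^{-1}(Cs_n))$. So, its contribution to \eqref{carleman} lies between $1/f^{-1}(eCs_n)$ and $1/f^{-1}(Cs_n)$. This gives the first assertion. The second follows from $c_1z^{\alpha_1}\leq f(z)\leq z^{\alpha_1}$ for $z\geq1$.
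\end{proof}

\begin{remark}
Take $s_n=((n+1)\log^\beta(n+3))^{\alpha_1}$ with $\beta\geq0$. Up to exponential factors, $M_n$ is $(n\log^\beta(n+2))^{\alpha_1n}$. By Corollary \ref{cor}, uniqueness for \eqref{PK} with $c_1>0$ holds in this class exactly when $\beta\leq1$, as stated in the Introduction. For $\beta>1$, the second solution differs from $p$ by smooth functions. So, the failure is not caused by our use of the integrated form.
\end{remark}

\begin{remark}
Let $f_n(z)=z^{\alpha_n}$. If $\alpha_n$ depends only on the phase in service, then $F_n(z)=z^{\bar\alpha n+O(1)}$, where $\bar\alpha$ is the arithmetic mean of the $k$ orders. So, the last criterion of Corollary \ref{cor} holds with $\bar\alpha$ in place of $\alpha_1$.

If $\alpha_n=1/\log(n+3)$ and $M_n=1$, then the integral in \eqref{carleman} is at most $\sum_nC^{-1/\alpha_n}$, which is finite for $C>e$. In this case the non-negative solution is unique, and yet there is a second solution of only exponential growth. By Corollary \ref{cor}, such a solution never exists when all states share one clock.
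\end{remark}

\begin{remark}
Theorems \ref{thmsystem}, \ref{thmpos} and \ref{thmgrowth} also hold for multiple arrivals, as in Pote and Kataria (2025b) and Dhillon and Kataria (2025). Let an arrival bring $i\geq1$ phases at rate $\lambda_i$, where $\sum_i\lambda_i=\lambda$. Replace each term of the form $\lambda X_{n-k}$ by $\sum_i\lambda_iX_{n-i}$, and $\lambda\sigma_n$ by $\sum_{i\leq n}\lambda_iK_{n-i,n}$. The first term on the right of \eqref{Psum} becomes $\sum_{j\leq n}P_j\sum_{i>n-j}\lambda_i$. This again gives $P_n>0$ and $\lambda\|\sigma_n\|\leq k\mu$, and the proofs use the arrival mechanism in no other way.
\end{remark}

\end{document}
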